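# Generalisation Error Reduces to Least Squares for Locally Quadratic Families of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a distribution from $k$ independent observations, with an information divergence $D_\delta$ ($0\le\delta\le1$) as loss, is compared with least squares estimation of its square root density in Gaussian white noise. Suppose that the family is totally bounded in the Hellinger metric and has bounded Kullback-Leibler divergence. Then the two problems have the same attainable risk functions, up to factors arbitrarily close to one in risk and sample size and an exponentially small remainder, if and only if the Kullback-Leibler and Hellinger divergences agree to leading order on nearby members of the family.

No differentiability or finite dimension is needed, and the comparison is uniform in $\delta$ and in the prior. It covers rough families for which Le Cam equivalence is false. It is deduced from a dimension-free inequality valid at every sample size. Exact constants are obtained for cusp models, and for sparse regression with known non-Gaussian input and noise distributions.

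## Contents

1. Introduction
2. General Theory
3. Comparison With Gaussians
4. Learning Curves for Particular Families
5. Conclusions and discussions

## 1 Introduction

Much of statistical theory consists in replacing a sampling problem by a Gaussian one [LeC86, IH81]. The replacement is well understood for smooth models with few parameters. Models used in learning are often singular, of high dimension, or rough.

Zhu and Rohwer [ZR95] measured generalisation by the expected $\delta$-divergence and found the optimal learning rule for each $\delta$ and each prior. For Gaussians they observed that all the divergences reduce locally to one quadratic form (their (3.80)). They gave an error of order $1/k$ for an unknown mean (their (4.8)) and conjectured the same for an unknown mean and variance. They looked forward to a union of their theory with approximation in Hilbert space, and left open what happens without a sufficient statistic of fixed dimension. We show that their local observation is the condition which decides these last two questions.

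Three kinds of general result are available.

- Hellinger entropy bounds the risk in very general families, and often determines its order [LeC73, Bir83, YB99, BB18]. These bounds lose constant factors. Haussler and Opper [HO97] treat arbitrary priors, and obtain the leading constant for the cumulative Kullback-Leibler risk in finite dimension.
- Exact constants are known when the family has special structure. Examples are regular models [CG99], analytic singular models [Wat09] and ellipsoids [EP82].
- Asymptotic equivalence in the sense of Le Cam transfers all bounded losses from white noise to density estimation [Nus96, RS18] and regression [BL96, GN98, Rei08]. For Hölder or Sobolev classes in $m$ variables these theorems need smoothness above $m/2$. In one variable, equivalence fails at smoothness $1/2$ [BZ98].

The third kind is closest to this report. We show that its smoothness threshold disappears when the loss is generalisation error. For totally bounded families with bounded Kullback-Leibler divergence, we give a necessary and sufficient condition, involving only pairs of distributions, for the risk functions of the two problems to correspond. Bayes risks, minimax risks and oracle inequalities then carry over with their leading constants, subject to an arbitrarily small relative change of sample size.

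The proof exchanges observations for Gaussian noise one at a time, and then differentiates the mutual information. This scheme is used to prove channel universality for particular matrix and network models [KM11, KXZ16, DAM17]. It rests on the relation between information and mean square error [Dun70, GSV05]. In those works the exchange costs an additive error, bounded by higher moments. For a general prior such an error can exceed the quantity being studied. We instead bound it by a small multiple of the posterior variance, using a convexity property of $\delta$-averages. The exchange then becomes an instance of the "more capable" order of Körner and Marton [KM77], and costs only a change of sample size.

The results are stated in §2 and proved in §3. Examples, including the conjecture of [ZR95], are worked out in §4. Limitations are discussed in §5.

## 2 General Theory

### 2.1 Information divergences and learning rules

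Let $Y$ be a sample space with a countably generated $\sigma$-field and a $\sigma$-finite carrier measure. Let $\mathcal F$ be a family of strictly positive probability densities on $Y$. For $a,b>0$ and $\delta\in[0,1]$ put

$$\varphi_\delta(a,b):=b\int_1^{a/b}\Big(\frac ab-u\Big)u^{\delta-2}\,du,\qquad D_\delta(p,q):=\int\varphi_\delta(p,q).\tag{2.1}$$

The value at $b=0$ is defined as a limit. The function $\varphi_\delta(a,b)$ is nonnegative, and convex in each of $a$, $b$ and $\delta$. For $0<\delta<1$ and probability densities $p,q$, the definition gives $D_\delta=(1-\int p^\delta q^{1-\delta})/(\delta(1-\delta))$.

**Notation.** Write

$$K(p,q):=D_1(p,q)=D_0(q,p)=\int p\log\frac pq,\qquad D:=D_{1/2}=2\int(\sqrt p-\sqrt q)^2,$$

and $D_*:=\max_\delta D_\delta=\max(D_0,D_1)$. The letter $C$ denotes absolute constants.

A learning rule $\tau$ assigns a probability density to each sample $x^k=[x_1,\dots,x_k]$, measurably. Its risk at $p$ is $\mathbb E_pD_\delta(p,\tau)$. Given a prior, $E_\delta(k)$ denotes the least average risk. This is the error of the $\delta$-optimal rule of [ZR95].

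### 2.2 The associated Gaussian problem

Let $\psi$ map $\mathcal F$ onto a bounded subset of a separable Hilbert space $H$, and put

$$S(p,q):=\tfrac12\|\psi(p)-\psi(q)\|^2 .$$

The canonical choice is the $\frac12$-coordinate $\psi(p)=2\sqrt p$, for which $S=D$. Other choices are convenient in examples.

**Definition 2.1 (Gaussian problem)** At time $t$ one observes $z_t=t\psi(p)+W_t$. Here the coordinates of $W$ in an orthonormal basis are independent standard Brownian motions. An estimator at time $t$ is an $H$-valued function $\sigma(z_t)$, with risk

$$R(\sigma,p):=\tfrac12\mathbb E_p\|\sigma-\psi(p)\|^2 .$$

Given a prior, $G(t)$ denotes the least average risk.

Projection onto the closed convex hull of $\psi(\mathcal F)$ does not increase the risk. Since $z_t$ is sufficient for the path up to time $t$, an estimator using that path can be replaced by its conditional expectation given $z_t$. In particular $G$ is nonincreasing. For any prior, the mutual information satisfies [Dun70, GSV05]

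$$I_G(t):=I(p;z_t)=\int_0^tG(u)\,du.\tag{2.2}$$

### 2.3 Equivalence with least squares

**Definition 2.2 (Equivalence)** Learning $\mathcal F$ from $k$ observations is *$(\varepsilon,\gamma)$-equivalent to least squares* if the following hold.

(i) For every estimator $\sigma$ at time $(1-\varepsilon)k$ there is a learning rule $\tau$ with
$$\mathbb E_pD_*(p,\tau)\le(1+\varepsilon)R(\sigma,p)+\gamma\qquad\text{for all }p\in\mathcal F.$$

(ii) For every $\delta\in[0,1]$ and every learning rule $\tau$ there is an estimator $\sigma$ at time $(1+\varepsilon)k$ with
$$R(\sigma,p)\le(1+\varepsilon)\mathbb E_pD_\delta(p,\tau)+\gamma\qquad\text{for all }p\in\mathcal F.$$

(iii) Both statements remain true for rules $\tau(x^k)$ with values in $H$, with $\frac12\|\tau-\psi(p)\|^2$ in place of the divergence.

**Definition 2.3 (Quadratic pair)** A pair $p,q$ is *$\kappa$-quadratic* if

$$D_*(p,q)\le(1+\kappa)D(p,q),\qquad |S(p,q)-D(p,q)|\le\kappa D(p,q).$$

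For the canonical $\psi$ the second inequality is automatic. By (2.1), the first holds whenever $|\log(p/q)|\le2\log(1+\kappa)$.

**Theorem 2.1 (Finite sample equivalence)** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le\frac12$, and suppose that every pair in $\mathcal F$ is $c_0\varepsilon^4$-quadratic. Then for every $k\ge1$, learning $\mathcal F$ is $(\varepsilon,0)$-equivalent to least squares. The rule in (i) can be taken with values in the $L^1$-closed convex hull of $\mathcal F$.*

The hypothesis forces $\mathcal F$ to have small diameter, but does not restrict its dimension or entropy. For larger families we impose it only on nearby pairs. We allow the family, the sample space and $\psi$ to depend on $k$.

**Definition 2.4 (Locally quadratic families)** Consider the following conditions on a sequence $(\mathcal F_k,\psi_k)$.

(B) $K$ and $S$ are bounded on all the $\mathcal F_k$ by one constant $B$. For each $\rho>0$, $\mathcal F_k$ is covered by $e^{o(k)}$ sets on each of which $D\le\rho$.

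(Q) For each $\kappa>0$ there is $\rho>0$ such that, in every $\mathcal F_k$, all pairs with $\min(D,S)\le\rho$ are $\kappa$-quadratic.

We call the families *locally quadratic* when (Q) holds.

**Theorem 2.2 (Global equivalence)** *Assume (B) and (Q). For each $\varepsilon\in(0,\frac12]$ there is $c>0$ such that, for all large $k$, learning $\mathcal F_k$ from $k$ observations is $(\varepsilon,e^{-ck})$-equivalent to least squares.*

**Theorem 2.3 (Characterisation)** *Let $\mathcal F$ be a fixed family, totally bounded in the Hellinger metric, on which $K$ is bounded. Let $\psi(p)=2\sqrt p$. The conclusion of Theorem 2.2 holds if and only if*

$$\frac{K(p,q)}{D(p,q)}\to1\quad\text{uniformly as }D(p,q)\to0,\qquad p\ne q\text{ in }\mathcal F.\tag{2.3}$$

Averaging or maximising over $p$ in Definition 2.2 gives the following.

**Corollary 2.4 (Learning curves)** *Assume (B) and (Q). With $\varepsilon$ and $c$ as above and $k$ large, for every prior on $\mathcal F_k$ and every $\delta\in[0,1]$,*

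$$\frac{G((1+\varepsilon)k)}{1+\varepsilon}-e^{-ck}\le E_\delta(k)\le(1+\varepsilon)\,G((1-\varepsilon)k)+e^{-ck}.\tag{2.4}$$

*The minimax risks obey the same inequalities. If the family, $\psi$ and the prior are fixed, and $G$ is regularly varying, then $E_\delta(k)/G(k)\to1$ uniformly in $\delta$.*

Two consequences are worth noting.

- The function $G$ depends only on the prior and on the distances $S$. In the sense of (2.4), the learning curve is therefore invariant under every Hellinger isometry between such families, whether or not it comes from a map of sample spaces.
- The rule in (i) serves all $p$ and all $\delta$ at once. If $\sigma$ adapts to several subfamilies, or satisfies an oracle inequality, then $\tau$ inherits that property with the stated factors and remainder.

## 3 Comparison With Gaussians

In §§3.1–3.3 we prove Theorem 2.1. Every pair is $\kappa$-quadratic with $\kappa:=c_0\varepsilon^4$, and $c_0$ is taken as small as required. Priors have finite support until §3.3.

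### 3.1 δ-averages and the posterior variance

The departure of the divergences from a common quadratic form is measured by

$$w:=\varphi_0+\varphi_1-2\varphi_{1/2}=(a-b)\log\frac ab-4(\sqrt a-\sqrt b)^2 .$$

For a $\kappa$-quadratic pair,

$$\int w(p,q)\le2\kappa D(p,q).\tag{3.1}$$

**Lemma 3.1** *The function $w$ is nonnegative and has the following properties.*

*(a) For $0<\eta\le1$, $\ \max_\delta\varphi_\delta\le(1+\eta)\min_\delta\varphi_\delta+Cw/\eta$.*

*(b) $\varphi_{1/2}^2\le C(a+b)w$.*

*(c) For fixed $a$, $w(a,b)$ is a convex function of $b^\delta$ for each $\delta\in(0,1]$, and of $\log b$.*

**Proof:** Put $x=\log(a/b)$, $y=\min(|x|,1)$ and $j=\varphi_0+\varphi_1=(a-b)x$. Then

$$w=j\Big(1-\frac{\tanh(x/4)}{x/4}\Big)\ge jy^2/C .$$

Let $M$ and $m$ be the maximum and minimum in (a). Convexity in $\delta$ gives $M\le j$, and (2.1) gives $m\ge e^{-|x|}M$. Hence

$$M-m\le yM\le\frac\eta2M+\frac{jy^2}{2\eta}.$$

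Since $(1-\eta/2)^{-1}\le1+\eta$, this proves (a). For (b), multiply $\varphi_{1/2}\le j$ by

$$\varphi_{1/2}=2(\sqrt a+\sqrt b)^2\tanh^2(x/4)\le4(a+b)y^2 .$$

The convexity in (c) amounts to $b\,w_{bb}+(1-\delta)w_b\ge0$, with $\delta=0$ for $\log b$. Writing $u=\sqrt{a/b}$, differentiation gives

$$b\,w_{bb}+(1-\delta)w_b=\delta(u-1)^2+2(1-\delta)(u-1-\log u)\ge0.\qquad\square$$

By (b), (3.1) and the Cauchy-Schwarz inequality, $D^2\le C\kappa D$. Thus

$$s:=\sup_{p,q\in\mathcal F}S(p,q)\le C\kappa .\tag{3.2}$$

**Notation.** For a distribution $\pi$ on $\mathcal F$, let $\langle\cdot\rangle$ denote the average over independent $p,p'\sim\pi$. Put $\bar p:=\langle p\rangle$ and

$$g(\pi):=\tfrac12\big\langle\|\psi(p)-\langle\psi\rangle\|^2\big\rangle=\tfrac12\langle S(p,p')\rangle .$$

**Lemma 3.2** *With $\lambda_0=1+C\sqrt\kappa$, for every $\pi$, every $\delta\in[0,1]$ and every density $q$,*

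$$\langle D_*(p,\bar p)\rangle\le\lambda_0\,g(\pi),\qquad g(\pi)\le\lambda_0\langle D_\delta(p,q)\rangle .$$

**Proof:** Let $b_\delta=\langle p^\delta\rangle^{1/\delta}$ and $b_0=\exp\langle\log p\rangle$ be the unnormalised $\delta$-averages. Differentiation shows that $b_\delta$ minimises $\langle\varphi_\delta(p,b)\rangle$ at each point of $Y$. Therefore

$$e_\delta:=\int\langle\varphi_\delta(p,b_\delta)\rangle\le\langle D_\delta(p,q)\rangle .$$

Also $e_{1/2}=\frac12\langle D(p,p')\rangle$, so $|g(\pi)-e_{1/2}|\le\kappa e_{1/2}$.

Lemma 3.1(c) allows Jensen's inequality to be applied in the $\delta$-coordinate. With (3.1) it gives

$$\int\langle w(p,b_\delta)\rangle\le\int\langle w(p,p')\rangle\le4\kappa\,e_{1/2}.$$

Apply Lemma 3.1(a) with $\eta=\sqrt\kappa$. For all $\delta,\delta'\in[0,1]$,

$$e_{\delta'}\le M_\delta:=\int\Big\langle\max_{\alpha\in[0,1]}\varphi_\alpha(p,b_\delta)\Big\rangle\le(1+\eta)e_\delta+C\eta\,e_{1/2}.$$

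Taking $\delta'=\frac12$ gives the second assertion. Taking $\delta=\frac12$ and $\delta'=1$ gives $e_1\le(1+C\eta)e_{1/2}$. Taking $\delta=1$ then gives $M_1\le(1+C\eta)e_{1/2}$. Since $b_1=\bar p$, we have $\langle D_*(p,\bar p)\rangle\le M_1$, and the first assertion follows. $\square$

### 3.2 Exchanging observations for Gaussian noise

Put $\zeta:=\varepsilon/10$ and $\lambda:=1+\zeta^2$. By (3.2), we can choose $c_0$ so that

$$\lambda_0\le\lambda e^{-s}.\tag{3.3}$$

**Lemma 3.3** *For every prior and all $t,h\ge0$, $\ G(t+h)\ge e^{-hs/2}G(t)$.*

**Proof:** By conditioning on $z_t$ it suffices to treat $t=0$. Let $f_p$ be the density of $z_h$ under $p$, and let $f=\langle f_p\rangle$. Then

$$G(h)=\frac12\Big\langle S(p,p')\int\frac{f_pf_{p'}}f\Big\rangle .$$

By the Cauchy-Schwarz inequality the integral is at least $\big(\int\sqrt{f_pf_{p'}}\big)^2=e^{-hS(p,p')/2}$. $\square$

**Theorem 3.4 (Information)** *Let $I(k):=I(p;x^k)$. For every prior and every $k\ge0$,*

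$$I_G(k/\lambda)\le I(k)\le I_G(\lambda k).$$

**Proof:** We have $I(1)=\langle K(p,\bar p)\rangle$ and $G(0)=g(\pi)$. By (2.2), (3.3) and Lemmas 3.2 and 3.3,

$$I_G(1/\lambda)\le g(\pi)/\lambda\le I(1)\le\lambda e^{-s}g(\pi)\le I_G(\lambda).$$

Now let $x^j$ and $z_t$ be independent given $p$, and put $J(j,t):=I(p;x^j,z_t)$. The last display holds for every prior, so it holds for the posterior given $(x^j,z_t)$. Averaging and using the chain rule,

$$J(j,t+1/\lambda)\le J(j+1,t)\le J(j,t+\lambda).$$

Applying each inequality $k$ times proves the theorem. $\square$

**Theorem 3.5 (Error)** *For every prior and every $k\ge1$,*

$$(1-4\zeta)\,G((1+\zeta)k)\le E_1(k)\le(1+4\zeta)\,G((1-2\zeta)k).$$

**Proof:** The 1-optimal rule is the posterior mean of $p$, so $E_1(k)=I(k+1)-I(k)$. Being a Bayes risk, $E_1$ is nonincreasing. Put $m=\lfloor\zeta k\rfloor+1$, so that $\zeta k\le m$ and $\zeta(k+1)\le2m$. Note that $\lambda-1/\lambda\le2\zeta^2$.

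By Theorem 3.4,

$$mE_1(k)\le I(k+1)-I(k+1-m)\le\int_{(k+1-m)/\lambda}^{\lambda(k+1)}G .$$

The interval has length at most $m+2\zeta^2(k+1)\le(1+4\zeta)m$. Its left end is at least $(1-2\zeta)k$. This gives the upper bound.

Similarly,

$$mE_1(k)\ge I(k+m)-I(k)\ge\int_{\lambda k}^{(k+m)/\lambda}G .$$

This interval has length at least $(1-\zeta^2)m-2\zeta^2k\ge(1-3\zeta)m$. Its right end is at most $(1+\zeta)k+1$. By Lemma 3.3 and (3.3), $G((1+\zeta)k+1)\ge(1-\zeta)G((1+\zeta)k)$. This gives the lower bound. $\square$

Let $V(k)$ be the expectation of $g$ at the posterior given $x^k$. It is the Bayes risk for the loss in Definition 2.2(iii). Let $U(k)$ be the average $D_*$-risk of the posterior mean of $p$. Applied to the posterior, Lemma 3.2 gives

$$E_1(k)\le U(k)\le\lambda V(k),\qquad V(k)\le\lambda E_\delta(k).$$

Both $\lambda^2(1+4\zeta)$ and $\lambda^2/(1-4\zeta)$ are at most $1+\varepsilon$. Theorem 3.5 therefore yields

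$$\max\{U(k),V(k)\}\le(1+\varepsilon)\,G((1-\varepsilon)k),\tag{3.4}$$

$$G((1+\varepsilon)k)\le(1+\varepsilon)\min\{E_\delta(k),V(k)\}.\tag{3.5}$$

### 3.3 From priors to individual distributions

Since (3.4) and (3.5) hold for every finitely supported prior, they control entire risk functions. The argument is classical in decision theory [LeC86].

**Lemma 3.6** *Let $\mathcal C$ be a compact convex set. For $p\in\mathcal F$ let $L_p:\mathcal C\to[0,\infty)$ be convex and lower semicontinuous, and let $b_p\in[0,\infty]$. Suppose that $\min_{\mathcal C}\langle L_p\rangle\le\langle b_p\rangle$ for every finitely supported prior. Then some $\tau\in\mathcal C$ satisfies $L_p(\tau)\le b_p$ for all $p$.*

**Proof:** Discard those $p$ with $b_p=\infty$. By compactness it suffices to treat finitely many $p$. The vectors which dominate $(L_p(\tau))_p$ for some $\tau\in\mathcal C$ form a closed convex set. If $(b_p)$ lay outside it, a strictly separating functional would have nonnegative coefficients. After normalisation these would form a prior violating the hypothesis. $\square$

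**Proof of Theorem 2.1:** Fix $p_0\in\mathcal F$. For (i), let $\mathcal C$ consist of the rules with values in the closed convex hull of $\mathcal F$. Identify $\tau$ with the function $\tau(x^k)(y)/p_0(y)$ in $L^1(p_0^{\otimes(k+1)})$. Then $\mathcal C$ is convex and norm closed.

For $p\in\mathcal F$ and $q$ in the closed convex hull, convexity and Fatou's lemma give

$$D_*(p,q)\le\sup_{\mathcal F\times\mathcal F}K<\infty .\tag{3.6}$$

The bound on $K(q,p_0)$ makes $\mathcal C$ uniformly integrable, hence weakly compact. The function $L_p(\tau)=\mathbb E_pD_*(p,\tau)$ is finite and convex. By Fatou's lemma it is norm lower semicontinuous, hence weakly lower semicontinuous. By (3.4), Lemma 3.6 applies with $b_p=(1+\varepsilon)R(\sigma,p)$.

For (ii), let $\mathcal C$ consist of the estimators with values in the closed convex hull of $\psi(\mathcal F)$. This is a bounded closed convex subset of the $H$-valued $L^2$ space under $p_0$, so it is weakly compact. The laws of the Gaussian observation under different $p$ are mutually absolutely continuous. Each risk is therefore norm continuous on $\mathcal C$, as well as convex. By (3.5), Lemma 3.6 applies with $b_p=(1+\varepsilon)\mathbb E_pD_\delta(p,\tau)$.

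The same $L^2$ argument, with the bounds on $V(k)$, proves both halves of (iii). $\square$

### 3.4 Families of arbitrary diameter

**Proof of Theorem 2.2:** A small part of the data is used to locate $p$. Take $\rho$ from (Q) with $\kappa=c_0(\varepsilon/2)^4$. Choose $\rho'>0$ with $3\sqrt{2\rho'}\le\rho/16$ and $\rho'\le\rho/16$. By (B) there are $p_1,\dots,p_N\in\mathcal F_k$, with $N=e^{o(k)}$, such that each $p\in\mathcal F_k$ has $D(p,p_i)\le\rho'$ for some $i$. For that $i$, (Q) gives $S(p,p_i)\le\rho/8$.

Since $\sqrt D$ and $\sqrt S$ obey the triangle inequality, Theorem 2.1 applies with $\varepsilon/2$ to each of the sets

$$A_i=\{p\in\mathcal F_k:D(p,p_i)\le\rho/4\},\qquad A_i'=\{p\in\mathcal F_k:S(p,p_i)\le\rho/4\}.$$

For (i), select an index $\hat\imath$ from the first $\ell=\lfloor\varepsilon k/2\rfloor$ observations by the minimum distance method. By [DL01, Theorem 6.3],

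$$\|p_{\hat\imath}-p\|_1\le3\min_i\|p_i-p\|_1+4\Delta,$$

where $\Delta$ is the largest difference between empirical and true probability over the sets $\{p_i>p_j\}$. Now $D/2\le\|p-q\|_1\le\sqrt{2D}$. Hence $p\in A_{\hat\imath}$ unless $\Delta>\rho/64$. By Hoeffding's inequality this has probability at most $2N^2e^{-2\ell(\rho/64)^2}$.

To the remaining observations apply the rule given by Theorem 2.1 for $A_{\hat\imath}$. This is possible because $(1-\varepsilon/2)(k-\ell)\ge(1-\varepsilon)k$. When the selection fails, the loss is at most $B$, as in (3.6).

For (ii), put $u=\varepsilon k/2$ and let $\hat\imath$ maximise the Gaussian log likelihood of $p_i$ at time $u$. Suppose $S_i:=S(p,p_i)>\rho/4$ and $S(p,p_j)\le\rho/8$. The log likelihood ratio of $p_i$ to $p_j$ is normal, with mean at most $-uS_i/2$ and variance at most $8uS_i$. Hence $p\in A'_{\hat\imath}$ except with probability at most $Ne^{-u\rho/256}$.

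Apply the estimator given by Theorem 2.1 for $A'_{\hat\imath}$ to the next increment of $z$, of duration $(1+\varepsilon/2)k$. When the selection fails, the loss is again at most $B$.

Both failure probabilities are exponentially small in $k$, uniformly in $p$. The same two constructions prove (iii). $\square$

**Proof of Theorem 2.3:** Condition (B) holds by hypothesis. Since $w\ge0$, we have $K(p,q)+K(q,p)\ge2D(p,q)$, so (Q) is equivalent to (2.3). It remains to prove that (Q) is necessary.

Fix $\varepsilon$ and the corresponding $c$. Fix $p\ne q$ and $0<a<\min(K(p,q),c)$. Let $\tau$ return $p$ if $\sum_i\log(p/q)(x_i)>ak$, and $q$ otherwise. Its $D$-risk at $p$ tends to zero by the law of large numbers. Its $D$-risk at $q$ is $O(e^{-ak})$ by Markov's inequality.

Take $\sigma$ from (ii), and choose whichever of $\psi(p)$ and $\psi(q)$ is nearer to it. This test, at time $t=(1+\varepsilon)k$, has error probability $o(1)$ under $p$ and $O(e^{-ak})$ under $q$. The problem is that of two unit normals whose means differ by $\sqrt{2tD(p,q)}$. By the Neyman-Pearson lemma, $a\le(1+\varepsilon)D(p,q)$.

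Thus $\min(K,c)\le(1+\varepsilon)D$ for every pair. It follows that $K\le(1+\varepsilon)D$ whenever $D<c/(1+\varepsilon)$, which is (Q). $\square$

## 4 Learning Curves for Particular Families

### 4.1 Rough densities and regression functions

**Corollary 4.1** *Conditions (B) and (Q), and hence the conclusions of Theorem 2.2 and Corollary 2.4, hold in the following cases.*

*(a) The set $\{\log p:p\in\mathcal F\}$ is totally bounded in the supremum metric, and $\psi(p)=2\sqrt p$.*

*(b) An input $x$ has a known distribution $\mu$, the output has density $Q_{f(x)}$, and $\psi=f\in L^2(\mu)$. Here $f$ ranges over a class which is totally bounded in $L^\infty(\mu)$, with values in a compact interval. On that interval the $Q_u$ are distinct and positive, and $K(Q_u,Q_v)$ is bounded. Both $K(Q_u,Q_v)$ and $D(Q_u,Q_v)$ equal $(1+o(1))(u-v)^2/2$, uniformly as $u-v\to0$.*

**Proof:** In each case the closure of the class in the essential supremum metric is compact, and $\sqrt D$ and $\sqrt S$ are continuous metrics on it. So $\min(D,S)\to0$ forces the supremum distance to tend to zero, uniformly. Condition (Q) now follows from (2.1) in case (a), and by averaging over $x$ in case (b). Condition (B) is immediate. $\square$

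Case (a) includes every Hölder ball of densities on $[0,1]^m$ with a common positive lower bound, for any positive exponent and any $m$. Case (b) includes unit Gaussian noise, and binary outputs with success probability $\sin^2(u/2)$ bounded away from 0 and 1.

The functions in (b) may be those computed by any network with continuous activations, compact weight set and compact input set. The weights need not be identifiable, and the Fisher information may be singular or undefined.

### 4.2 When the divergences disagree

The proof of necessity used exponentially small risks. We now show that a disagreement between $K$ and $D$ can also change the leading term of a risk of order $(\log k)/k$. The following calculation is standard [DJHS92].

**Lemma 4.2** *Let the Gaussian signal be uniform on $M$ orthogonal vectors of squared length $2v$. If $M\to\infty$ and $tv/\log M\to b\in(0,1)$, then $G(t)/v\to1$.*

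**Proof:** With $j$ the true index, the data reduce to $\sqrt{2tv}\,1_{\{i=j\}}+Z_i$, where the $Z_i$ are independent standard normals. The largest false coordinate is $(1+o(1))\sqrt{2\log M}$ in probability. It exceeds the true coordinate by an amount tending to infinity. So the posterior weight $\pi_j$ tends to zero in probability, and $G(t)=v(1-\mathbb E\sum_i\pi_i^2)=v(1-\mathbb E\pi_j)$. $\square$

Let $Q_0,Q_1$ be positive densities with $D_*(Q_1,Q_0)<\infty$ and $K(Q_1,Q_0)>(1+\varepsilon)D(Q_1,Q_0)$. Under $p_j$, let the input be uniform on $\{1,\dots,M\}$. The output has density $Q_1$ at input $j$ and $Q_0$ elsewhere. Take the uniform prior on $j$ and the canonical $\psi$.

**Theorem 4.3** *There is $a>0$ such that, for $k=\lceil aM\log M\rceil$ and every $\delta\in[0,1]$,*

$$ME_\delta(k)\to0,\qquad MG((1+\varepsilon)k)\to D(Q_1,Q_0).$$

**Proof:** Choose $a$ and $b$ with $(1+\varepsilon)aD(Q_1,Q_0)<1<b<aK(Q_1,Q_0)$. At each input, compare the log likelihood ratio of $Q_1$ to $Q_0$ with $b\log M$. The true input exceeds this threshold with probability tending to one. Each other input does so with probability at most $M^{-b}$. So $j$ is identified with probability tending to one, while all divergences within the family are $O(1/M)$.

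After a common translation, the $\psi(p_j)$ are orthogonal with squared length $2D(Q_1,Q_0)/M$. Lemma 4.2 gives the second limit. $\square$

### 4.3 When the dimension grows with the sample

Let $y=\beta\cdot x+\xi$, with $x\in\mathbb R^m$ independent of $\xi$, and with both distributions known. Suppose that $x$ has identity second moment matrix and $\mathbb E|v\cdot x|^3\le L|v|^3$ for all $v$, where $L\ge1$ is fixed. Suppose that $\xi$ has a fixed positive density whose shifts $Q_u$ satisfy

$$|K(Q_0,Q_u)-u^2/2|\le L|u|^3,\qquad|D(Q_0,Q_u)-u^2/2|\le L|u|^3 .$$

Gaussian and Laplace noise, scaled to unit Fisher information, are examples.

**Theorem 4.4 (Sparse regression)** *Let $\beta$ range over the vectors in the unit ball with at most $d$ nonzero entries. Suppose $d\ge1$, $d/m\to0$ and $d\log(m/d)=o(k)$. Then the minimax risk is*

$$(1+o(1))\,\frac{d\log(m/d)}k$$

*for each loss $D_\delta$, $0\le\delta\le1$, and for the loss $\frac12|\hat\beta-\beta|^2$.*

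**Proof:** Take $\psi=\beta$ and write $v=\beta-\beta'$. Both $K$ and $D$ differ from $S=|v|^2/2$ by at most $L^2|v|^3$.

The function $D(Q_0,Q_u)$ is continuous, is positive for $u\ne0$, and tends to 4 as $|u|\to\infty$. With its expansion at zero, this bounds it below by a positive multiple of $\min(u^2,1)$. The moment bound gives

$$\mathbb E\big[(v\cdot x)^2;\ |v\cdot x|\le2L|v|\big]\ge|v|^2/2 .$$

As $|v|\le2$, it follows that $D$ is at least a fixed multiple of $S$. This proves (Q). Covering each of the $\binom md$ coordinate balls separately proves (B).

In the Gaussian problem, thresholding has maximal risk at most $(1+o(1))d\log(m/d)/t$ [DJHS92]. For the lower bound, use the prior of Lemma 4.2 independently on $d$ blocks of $M=\lfloor m/d\rfloor$ coordinates, with $b$ close to 1. For $t$ of order $k$ this prior eventually lies in the unit ball. Apply Theorem 2.2 and let $\varepsilon\to0$. $\square$

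For Gaussian inputs and noise, this constant was obtained by Su and Candès [SC16], as a bound in probability attained by an efficient algorithm.

### 4.4 When the dimension is fixed

**Theorem 4.5** *Let $p_\theta$, $\theta\in[0,1]^d$, be distinct positive densities with $K$ bounded. Suppose that $K(p_\theta,p_{\theta'})$ and $D(p_\theta,p_{\theta'})$ both equal $(a+o(1))|\theta-\theta'|^{2h}$, uniformly as $\theta-\theta'\to0$, where $a>0$ and $0<h\le1$. Then under the uniform prior, for every $\delta\in[0,1]$,*

$$kE_\delta(k)\to\frac d{2h}.$$

**Proof:** There is a Hilbert space embedding with $S=a|\theta-\theta'|^{2h}$ [Sch38]. Conditions (B) and (Q) follow by compactness.

Divide the cube into $n^d$ equal subcubes, and let $T$ be the index of the one containing $\theta$. The chain rule and scaling give

$$I_G(t)=I(T;z_t)+I_G(tn^{-2h}).$$

As $t\to\infty$ the observation determines $\theta$, so $I(T;z_t)\to d\log n$. Hence

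$$I_G(ut)-I_G(t)\to\frac d{2h}\log u$$

for $u=n^{2h}$, and therefore for quotients of such numbers. These are dense in $(0,\infty)$. For $u>1$, by (2.2), the left side lies between $(u-1)tG(ut)$ and $(u-1)tG(t)$. Letting $u\downarrow1$ gives $tG(t)\to d/(2h)$. Corollary 2.4 completes the proof. $\square$

For example, take the cusp model $p_\theta(y)\propto\exp(-|y-\theta|^\alpha)$ with $0<\alpha<\frac12$ (cf. [IH81]). Its log likelihood ratios are bounded by $|\theta-\theta'|^\alpha$. Since $\int(|y|^\alpha-|y-1|^\alpha)^2dy<\infty$, rescaling and dominated convergence give $2h=1+2\alpha$. Thus $kE_\delta(k)\to1/(1+2\alpha)$ for every $\delta$.

The conjecture of [ZR95] concerns a normal-gamma prior, whose support violates (B). For $0<\delta<1$ it can be checked directly. Let $n_k=n+k$ and $m_k=m+k$ be the posterior parameters in their notation, and write $(a)_b=\Gamma(a+b)/\Gamma(a)$. By Hölder's inequality, the least posterior error is $(1-\|\langle p^\delta\rangle\|_{1/\delta})/(\delta(1-\delta))$. After an affine change of $y$, which leaves this norm unchanged,

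$$\langle p^\delta\rangle(y)=\frac{(m_k/2)_{\delta/2}}{(2\pi)^{\delta/2}\sqrt{1+\delta/n_k}}\Big(1+\frac{\delta y^2}{2(1+\delta/n_k)}\Big)^{-(m_k+\delta)/2}.$$

The norm does not depend on the sample, and integration gives

$$1-\delta(1-\delta)E_\delta(k)=\Big(1+\frac\delta{n_k}\Big)^{-(1-\delta)/2}\frac{(m_k/2)_{\delta/2}}{\big[\sqrt\delta\,(m_k/(2\delta))_{1/2}\big]^{\delta}}.$$

Since $\log(a)_b=b\log a+b(b-1)/(2a)+O(a^{-2})$,

$$E_\delta(k)=\frac1{2n_k}+\frac1{2m_k}+O(k^{-2})=\frac1k+O(k^{-2}).$$

This confirms the conjecture. For known variance the second term is absent, and the leading term is $1/(2k)$.

## 5 Conclusions and discussions

Among totally bounded families with bounded Kullback-Leibler divergence, local agreement of the information divergences is exactly the condition under which generalisation error reduces to least squares, in the sense of Theorem 2.2. To leading order the choice of $\delta$ is then immaterial, and the sampling distributions matter only through their Hellinger distances. Sufficient statistics, smooth coordinates and asymptotic normality of the posterior play no part.

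The equivalence concerns expected divergence and squared error. It cannot extend to all decision problems, by [BZ98]. For Bayes problems satisfying the hypothesis of Theorem 2.1, the posterior mean of $p$ attains the bound. For a general Gaussian estimator the corresponding learning rule is obtained by compactness, and no efficient algorithm is claimed. The exponent 4 in Theorem 2.1 is not claimed to be optimal.

Families with moving supports or moving jumps generally violate (B) or (2.3). Their local limits involve Poisson processes [IH81]. It remains open which local invariant determines their learning curves for an arbitrary prior.

## References

[BB18] Y. Baraud and L. Birgé. Rho-estimators revisited: General theory and applications. *Ann. Statist.*, 46:3767–3804, 2018.

[Bir83] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65:181–237, 1983.

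[BL96] L. D. Brown and M. G. Low. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*, 24:2384–2398, 1996.

[BZ98] L. D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 26:279–287, 1998.

[CG99] J. M. Corcuera and F. Giummolè. A generalized Bayes rule for prediction. *Scand. J. Statist.*, 26:265–279, 1999.

[DAM17] Y. Deshpande, E. Abbe, and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*, 6:125–170, 2017.

[DJHS92] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern. Maximum entropy and the nearly black object. *J. Roy. Stat. Soc., B*, 54:41–81, 1992.

[DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, New York, 2001.

[Dun70] T. E. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 19:215–220, 1970.

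[EP82] S. Yu. Efromovich and M. S. Pinsker. Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission*, 18:175–189, 1982.

[GN98] I. Grama and M. Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields*, 111:167–214, 1998.

[GSV05] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51:1261–1282, 2005.

[HO97] D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 25:2451–2492, 1997.

[IH81] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, New York, 1981.

[KM77] J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, pages 411–423. North-Holland, Amsterdam, 1977.

[KM11] S. B. Korada and A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inform. Theory*, 57:2440–2450, 2011.

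[KXZ16] F. Krzakala, J. Xu, and L. Zdeborová. Mutual information in rank-one matrix estimation. In *IEEE Information Theory Workshop*, 2016.

[LeC73] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1:38–53, 1973.

[LeC86] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, New York, 1986.

[Nus96] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 24:2399–2430, 1996.

[Rei08] M. Reiß. Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.*, 36:1957–1982, 2008.

[RS18] K. Ray and J. Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.*, 1:101–170, 2018.

[SC16] W. Su and E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*, 44:1038–1068, 2016.

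[Sch38] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44:522–536, 1938.

[Wat09] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[YB99] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27:1564–1599, 1999.

[ZR95] H. Zhu and R. Rohwer. Bayesian invariant measurements of generalisation for continuous distributions. Technical Report NCRG/4352, Aston University, 1995.
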